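# Agnostic Active Learning with Covers in Logarithmically Many Batches

Claude

*Autonomous unpublished manuscript*

The note [Covers 14] studies a mellow learner that runs in $\log(1/\epsilon)$ epochs and consults only a cover when deciding what to query. It leaves open how to make such a learner aggressive. The obstacle it identifies is that data gathered at a coarse resolution lose their value at a fine one. The provably competitive agnostic learner of [Price, Zhou 23] gives up epochs and revises its query rule after every label.

We show that epochs suffice when the data distribution is known and the competitor must cope with every noise level. Let $\nu$ be the best error in the class. Let $n$ be the least number of fully adaptive queries that guarantees error $(1+\alpha)\nu+\epsilon$ for all label distributions.

1. For every class, every known distribution and $0<\epsilon\le\alpha\le2^{-10}$, one improper algorithm reaches error $(1+600\alpha)\nu+600\epsilon$ in $\mathcal O(\log\frac1\epsilon)$ batches. Its expected number of labels is $n+\alpha^{-2}$ times the logarithm of a covering number, up to logarithmic factors. Its input stream is about as long as a passive learner's (Theorems 5 and 8).
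2. This number of batches is optimal in the worst case. For fixed $\alpha$, there are classes with $n=\mathrm{polylog}(1/\epsilon)$ on which $o(\log\frac1\epsilon)$ batches force $\epsilon^{-1+o(1)}$ labels (Theorem 9).
3. For linear separators in fixed dimension, with fixed $\alpha$ and any distribution giving hyperplanes no mass, the ordinary disagreement coefficient determines $n$ up to a polynomial and logarithmic factors. In $\mathbb R^2$ and $\mathbb R^3$, only logarithmic factors separate them (Theorem 10).

## 1 Definitions

**Data distribution and labels:** Examples are drawn from a distribution $\mathcal D$ on $\mathcal X$, and $\eta(x)=\Pr(y=+1\mid x)$ is arbitrary. A classifier $f:\mathcal X\to\{-1,+1\}$ has error $\operatorname{err}(f)=\Pr(f(x)\ne y)$. We write $\langle\psi\rangle=\int\psi\,d\mathcal D$ and identify sets with their indicators. All classifiers and learners are measurable.

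**Hypothesis class:** $\mathcal H$ is any nonempty set of classifiers, and $\nu=\inf_{h\in\mathcal H}\operatorname{err}(h)$. Learners may be *improper*, meaning that their output need not lie in $\mathcal H$.

**Metric and cover:** Let $\rho(f,f')=\mathcal D(f\ne f')$. Fix a maximal set $W\subseteq\mathcal H$ whose pairwise distances exceed $2\epsilon$. It is a $2\epsilon$-cover, so its best error $\nu_W$ is at most $\nu+2\epsilon$. For a failure probability $\delta$, put
$$L=\ln\frac{|W|}{\epsilon\delta}.$$

**The benchmark:** A *sequential learner* knows $\mathcal H$ and $\mathcal D$ and may randomize. It queries arbitrary points of $\mathcal X$ one at a time, receiving an independent label for each query. Let $\Lambda(\alpha,\epsilon)$ be the least $n$ such that some sequential learner with at most $n$ queries achieves
$$\operatorname{err}\le(1+\alpha)\nu+\epsilon\quad\text{w.p.}\ge\tfrac23,\quad\text{for every }\eta. \tag{1}$$
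Pool-based and stream-based learners are special cases.

**Batch learners:** A *batch learner* reads a stream of i.i.d. examples once. Before each batch, it fixes the length of the batch and, for each position, a query probability as a function of the example there. It receives the requested labels when the batch ends.

Two known lower bounds help in reading our results.

- $|W|\le\frac32\cdot2^{\Lambda(\alpha,\epsilon)}$ [Kulkarni, Mitter, Tsitsiklis 93]. With its coins fixed, a learner has at most $2^n$ outputs, and each is within $\epsilon$ of at most one member of $W$. We may therefore assume that $W$ is finite.
- For small $\alpha$, $\Lambda(\alpha,\epsilon)=\Omega(\alpha^{-2})$ if some two hypotheses are at least $\epsilon/\alpha$ apart [Kääriäinen 06]. To see this, use their common label where they agree and a bias of $\pm4\alpha$ toward one of them elsewhere. No output satisfies (1) for both signs.

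### 1.1 Role of Unlabeled Data

As in [Covers 14], we treat $\mathcal D$ as known and make no claims about running time. The stream length in our bounds counts the examples that are offered for labeling.

The votes of $W$ divide $\mathcal X$ into finitely many cells, and our algorithm sees an example only through its cell. In Section 2 we therefore take $\mathcal X$ to be the finite set of cells of positive mass, with $\eta$ averaged over each cell.

A sequential learner for the original problem can be run on any label distribution that is constant on cells, with a fixed label on null cells. Averaging its output over each cell gives a randomized classifier with the same error. Since $\nu\le\nu_W$, this classifier satisfies (1) with $\nu_W$ in place of $\nu$.

## 2 Batch Active Learning with Covers

Throughout this section, $0<\epsilon\le\alpha\le2^{-10}$.

### 2.1 Outline and Motivation

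Suppose we hold a classifier $g$, have examined the labels on a region $Z$, and have improved $g$ there. The *optimistic gap* of a hypothesis $h$ is the amount by which $h$ would beat our improved classifier if all labels outside $Z$ favored $h$.

Invent labels that match our measurements on $Z$ and follow $g$ elsewhere. A correct learner run on these labels must look at a part of $\{h\ne g\}\setminus Z$ whose mass is about half the gap. Otherwise it could be fooled by changing labels where it does not look. We examine the same places. Whatever we find, an improper classifier can match $h$ there, so the gap halves. This happens for all $h$ at once, which is why the number of batches does not depend on the size of the class.

The obstacle noted in [Covers 14] arises here too: a region examined coarsely is too large to examine again finely. Lemma 3 shows that it can be exchanged for a smaller region at little cost in the gap, unless we have already beaten $h$.

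The closest earlier result is that of [Price, Zhou 23]. Given a bound on $\nu$, they reach a large constant multiple of that bound with $\mathcal O(m^*\log N)$ sequential queries. Here $N$ is a covering number and $m^*$ is optimal for a comparable known noise level. Their benchmark can be smaller than $\Lambda$, so neither result contains the other. Section 3 shows that a result like ours is impossible against a competitor who knows the noise level.

The algorithms of [Zhang, Chaudhuri 14] and [Katz-Samuels, Zhang, Jain, Jamieson 21] optimize their query rules in epochs, but have no guarantee relative to the best learner. The bound of [Hanneke 25] has an optimal leading term in the worst case over distributions. [1]

[1] Several ingredients are borrowed. Running an optimal learner on invented labels appears in [Hegedűs 95] and [Price, Zhou 23]. Finishing early by improperly beating the best hypothesis is an idea of [Hanneke 25]. The game in Section 2.2.2 is a version of that of [Balsubramani, Freund 15]. Section 2.2.1 combines committee sampling [Freund, Seung, Shamir, Tishby 97] with variance control as in [Huang, Agarwal, Hsu, Langford, Schapire 15].

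### 2.2 Preliminaries

Fix a classifier $g$. We describe a label distribution by its *profile*, the probability at each $x$ that the label differs from $g(x)$. The true profile is $e$, so $\langle e\rangle=\operatorname{err}(g)$.

Under a profile $v$, flipping $g(x)$ with probability $\psi(x)$ lowers the error by
$$G_v(\psi)=\langle\psi\,(2v-1)\rangle .$$
The largest possible gain is $\beta(v)=\langle(2v-1)_+\rangle$. We abbreviate $G_e$ to $G$.

#### 2.2.1 Estimation by Committee

The procedure **Estimate** receives a set $Z$, a bound $b$, an accuracy $\sigma\le\min(b,1)$, and a finite nonempty family $\mathcal T$. Each $\psi\in\mathcal T$ maps $\mathcal X$ to $[0,1]$, vanishes off $Z$, and has $\langle\psi\rangle\le b$. Put $\kappa=b/\sigma$ and $\ell=\ln(4|\mathcal T|/\delta')$, where $\delta'$ is fixed below.

*First batch.* Read $m=\lceil\ell/\sigma\rceil$ examples and query those in $Z$. Let $I_t$ indicate that $x_t\in Z$ and $y_t\ne g(x_t)$. Starting from $w_1\equiv1$, compute
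$$p_t=\frac{\sum_\psi w_t(\psi)\,\psi}{\sum_\psi w_t(\psi)},\qquad c_t(\psi)=\frac{I_t\,\psi(x_t)}{1+\kappa p_t(x_t)},\qquad w_{t+1}(\psi)=w_t(\psi)(1+c_t(\psi)).$$
Let $\bar p=\frac1m\sum_{t\le m}p_t$.

*Second batch.* Read $\lceil13(1+\kappa)\ell/\sigma\rceil$ examples. Query each $x\in Z$ with probability $a(x)=(1+\kappa\bar p(x))/(1+\kappa)$. For each $\psi$, return the batch average $\widehat E(\psi)$ of the variable equal to $\psi(x)/a(x)$ when $x$ is queried and $y\ne g(x)$, and to $0$ otherwise.

**Lemma 1.** *Estimate uses two batches, $\mathcal O(b\ell/\sigma^2)$ examples, and in expectation $\mathcal O\big((\mathcal D(Z)/\sigma+b^2/\sigma^2)\,\ell\big)$ labels. If $\langle e\mathbf 1_Z\rangle\le b$, then w.p. $\ge1-\delta'$,*
$$|\widehat E(\psi)-\langle\psi e\rangle|\le\sigma\quad\text{for all }\psi\in\mathcal T.$$

*Proof.* The resource bounds follow from $\langle\bar p\rangle\le b$.

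Step $t$ multiplies the total weight by at most $1+I_t/\kappa$, whose conditional mean is at most $1+\sigma$. By Markov's inequality, the final total weight is at most $\exp(\ell+\sigma m)$ w.p. $\ge1-\delta'/4$.

The conditional mean of $c_t(\psi)$ is $\mu_t(\psi)=\langle\psi e/(1+\kappa p_t)\rangle$. Since $1/(1+c)\le1-c/2$ on $[0,1]$, the variable
$$\exp\Big(\tfrac12\sum_t\mu_t(\psi)\Big)\Big/w_{m+1}(\psi)$$
has mean at most $1$. So w.p. $\ge1-\delta'/4$ it is at most $\exp(\ell)$ for every $\psi$. On both events, $\frac12\sum_t\mu_t(\psi)\le2\ell+\sigma m\le3\sigma m$. Jensen's inequality then gives
$$\langle\psi e/(1+\kappa\bar p)\rangle\le6\sigma .$$

The variables averaged in the second batch have mean $\langle\psi e\rangle$ and lie in $[0,1+\kappa]$. By the last display, their second moment is at most $6\sigma(1+\kappa)$. Bernstein's inequality bounds the failure probability for each $\psi$ by $2\exp(-\ell)=\delta'/(2|\mathcal T|)$. ∎

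#### 2.2.2 Fitting a Region

Now also fix a radius $r\le1$, and let
$$\mathcal A=\big\{\{h\ne g\}:h\in W,\ \rho(h,g)\le2r\big\}.$$

A *state* is a triple $S=(Z,u,\phi)$ consisting of a region, an invented profile and a proposed flip. The functions $u,\phi:\mathcal X\to[0,1]$ vanish off $Z$. We require that $\langle u\rangle\le r$ and that $\phi=0$ wherever $u<\frac12$. In particular, the support of $\phi$ has mass at most $2r$. The state is *$s$-accurate* if
$$G(\phi)\ge\beta(u)\qquad\text{and}\qquad G_u(A\cap Z)\ge G(A\cap Z)-s\quad\text{for all }A\in\mathcal A. \tag{2}$$

For $Z'\supseteq\{u\ge\frac12\}$, the procedure **Fit**$(S,Z',s)$ calls Estimate on $Z'$ with $b=4r$, $\sigma=s/4$, and the functions
$$\mathbf 1_{A\cap Z'}\qquad\text{and}\qquad\phi+\mathbf 1_{(A\cap Z')\setminus Z},\qquad A\in\mathcal A .$$
Let $\mathcal U$ be the set of profiles $v$ that vanish off $Z'$ and satisfy $\langle v\rangle\le r$ and $|\langle\psi v\rangle-\widehat E(\psi)|\le s/4$ for all these functions $\psi$.

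If $\mathcal U$ is empty, Fit returns $(Z',0,0)$. Otherwise it returns $(Z',u',\phi')$, where $(u',\phi')$ is a saddle point of
$$\min_{v\in\mathcal U}\ \max_{\psi:Z'\to[0,1]}G_v(\psi).$$
A saddle point exists by the minimax theorem. The result is a state, because a best response to $u'$ vanishes where $u'<\frac12$.

**Lemma 2.** *Suppose $\langle e\rangle\le r$ and the estimates are accurate. Then the returned state is $s$-accurate, and for all $A\in\mathcal A$,*
$$G(\phi')\ge G(\phi)+G\big((A\cap Z')\setminus Z\big)-s. \tag{3}$$

*Proof.* We have $e\mathbf 1_{Z'}\in\mathcal U$, so $G(\phi')\ge G_{u'}(\phi')=\beta(u')$. Since $u'\in\mathcal U$ as well, every estimated function satisfies $\beta(u')\ge G_{u'}(\psi)\ge G(\psi)-s$. The two kinds of functions give (2) and (3). ∎

#### 2.2.3 Generalizing the Disagreement Region

For a profile $u$ and a tolerance $\tau>0$, a *threat* is a function $\Delta$ such that, for some $A\in\mathcal A$,
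$$0\le\Delta\le(1-u)\mathbf 1_A\qquad\text{and}\qquad G_u(A)+2\langle\Delta\rangle\ge\beta(u)+5\tau .$$
Thus, under the profile $u+\Delta$, some hypothesis gains noticeably more than any classifier can gain under $u$. We decide where to query by solving
$$\text{minimize }\langle q\rangle\text{ over }q\ge0,\quad\text{subject to }\langle q\Delta\rangle\ge1\text{ for every threat }\Delta. \tag{4}$$

The threats form finitely many polytopes, so (4) is a linear program. Every threat has $\langle\Delta\rangle\ge\tau$, so $1/\tau$ times the indicator of the disagreement region $\bigcup_{A\in\mathcal A}A$ is feasible.

---

**Algorithm 1** Refine$(g,r,\tau)$, where $r/\tau=2^K$ for an integer $K\ge1$

1. If $\mathcal A$ is empty, return $g$. Set $s_k=2^{-k}r$ and $S\leftarrow(\emptyset,0,0)$.
2. For each stage $j=0,\dots,K-1$, perform the following step three times.
   - With $S=(Z,u,\phi)$, solve (4) for $q$, and put
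   $$R_k=\Big\{q\ge\frac1{200(K+1)s_k}\Big\}\cup\Big\{u\ge\frac{\tau}{2r}\Big\},\qquad k=0,\dots,j+1 .$$
   - In parallel, compute $S_k=\mathrm{Fit}(S,Z\cup R_k,s_k)$ for $k\le j$, and $S'=\mathrm{Fit}(S,R_{j+1},s_{j+1})$.
   - Set $S\leftarrow S_j$ the first two times, and $S\leftarrow S'$ the third time.
3. Let $\mathcal F$ consist of the sets $\{\phi\ge l\tau/r\}$, for $l=1,\dots,r/\tau$ and every state encountered, including the initial state and all the $S_k$.
4. Call Estimate on $\mathcal F$, with $Z=\bigcup\mathcal F$, $b=2r$ and $\sigma=\tau/4$. Return $g$ flipped on the set $F\in\mathcal F$ maximizing $2\widehat E(F)-\mathcal D(F)$.

---

**Algorithm 2** Batch Active Learning with Covers

**Define:** $r_i=2^{-i}$ for $i=0,\dots,I$, where $I$ is the last index with $r_I\ge2^{10}\epsilon$. Let $\tau_i$ be the least power of two that is at least $\alpha r_i+\epsilon$. Note that $\tau_i\le r_i/512$.

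1. Take any $g_0\in W$. For $i=0,\dots,I-1$, set $g_{i+1}\leftarrow\mathrm{Refine}(g_i,r_i,r_i/512)$.
2. In parallel for $i=0,\dots,I$, set $f_i\leftarrow\mathrm{Refine}(g_i,r_i,\tau_i)$.
3. Set $f\leftarrow f_0$. For $i=1,\dots,I$, if $\rho(f,f_i)\le4r_i$:
   - Estimate $\operatorname{err}(f)-\operatorname{err}(f_i)$ within $\tau_i$. For this, call Estimate with $g=f$, the single set $Z=\{f\ne f_i\}$, $b=4r_i$ and $\sigma=\tau_i/2$.
   - If the estimated difference exceeds $\tau_i$, set $f\leftarrow f_i$.
4. Return $f$.

---

Algorithm 2 knows neither $\nu$ nor $\Lambda$. It makes $\mathcal O(\log^3\frac1\epsilon)$ calls to Estimate, and we let $\delta'$ be $\delta$ divided by this bound. Then $\ell=\mathcal O(L)$ in every call.

Call a run *good* if Estimate is accurate in every call for which $\langle e\mathbf 1_Z\rangle\le b$. By Lemma 1, a run is good w.p. $\ge1-\delta$.

### 2.3 Analysis: Generalization Error

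Consider a call to Refine in a good run, with $\operatorname{err}(g)\le r$. Fix $A\in\mathcal A$, and define the optimistic gap of a state by
$$U(Z,u,\phi)=G(A\cap Z)+\mathcal D(A\setminus Z)-G(\phi).$$
It is at least the true gap $G(A)-G(\phi)$.

The next lemma is the core of the argument. Enlarging the region halves the gap, and exchanging it for a finer region nearly preserves the gap.

**Lemma 3.** *Consider a step in stage $j$. Suppose that $S$ is $s_j$-accurate, that $0\le U(S)\le70s_j$, and that $U(S_k)\ge0$ for all $k\le j$. Then*
$$U(S_j)\le\tfrac12U(S)+5s_j\qquad\text{and}\qquad U(S')\le U(S)+10s_j .$$

*Proof.* Write $U=U(S)$ and $z=\mathcal D(A\setminus Z)$. The regions $R_k$ decrease with $k$. Put
$$z_k=\mathcal D(A\setminus R_k),\qquad a_k=\mathcal D((A\cap R_k)\setminus Z),\qquad d_k=\mathcal D((A\cap Z)\setminus R_k).$$
Thus $a_k$ is the mass of $A$ added, and $d_k$ the mass dropped, in passing from $Z$ to $R_k$. We have $z_k=z-a_k+d_k$.

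*Little mass is added.* By (3), for $k\le j$,
$$0\le U(S_k)\le U-a_k+s_k,\qquad\text{so}\qquad a_k\le U+s_k\le71s_k. \tag{5}$$

*What $q$ overlooks is small.* Let $\omega:\mathcal X\to[0,1]$ vanish off $A\cap\{u<\tau/(2r)\}$. We claim that
$$\langle q\omega\rangle<1\quad\Longrightarrow\quad\langle\omega\rangle\le z-\tfrac12U+4s_j. \tag{6}$$
Indeed, $\Delta=(1-u)\omega$ has $\langle q\Delta\rangle<1$, so it is not a threat. Since $u$ vanishes off $Z$, we have $G_u(A)=G_u(A\cap Z)-z$. Using (2),
$$2\langle\Delta\rangle<\beta(u)-G_u(A)+5\tau\le G(\phi)-G(A\cap Z)+z+s_j+5\tau\le2z-U+6s_j .$$
Also $\langle\Delta\rangle\ge\langle\omega\rangle-\tau$, because $\mathcal D(A)\le2r$. This proves (6).

*The program overlooks $A\setminus R_k$.* We show by induction that
$$\langle q\,\mathbf 1_{A\setminus R_k}\rangle<\frac{k+1}{K+1}\qquad\text{for }k\le j+1. \tag{7}$$
For $k=0$, the left side is at most $2r/(200(K+1)r)$.

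Assume (7) for some $k\le j$, and let $Y=(A\cap R_k)\setminus R_{k+1}$. Take the largest $c\in[0,1]$ with $c\,\mathcal D(Y)\le76s_k$, and put $\omega=\mathbf 1_{A\setminus R_k}+c\mathbf 1_Y$. On $Y$ we have $q<1/(100(K+1)s_k)$, so
$$\langle q\omega\rangle<\frac{k+2}{K+1}\le1 .$$
Now (6) and (5) give
$$z_k+c\,\mathcal D(Y)\le z+4s_j\le z_k+75s_k .$$
By the choice of $c$, this forces $c=1$. Hence $\omega=\mathbf 1_{A\setminus R_{k+1}}$, and the induction is complete.

*Conclusion.* Applying (6) to the sets in (7) yields
$$a_k-d_k\ge\tfrac12U-4s_j\qquad\text{for }k\le j+1. \tag{8}$$
With $k=j$, this and (5) give the first assertion.

For the second, note that $G(A\cap Z\cap R_{j+1})\le G(A\cap Z)+d_{j+1}$. So (3) and (8) give
$$\begin{aligned}U(S')&\le G(A\cap Z\cap R_{j+1})+z_{j+1}-G(\phi)+s_j\\&\le U-a_{j+1}+2d_{j+1}+s_j\\&\le a_{j+1}+9s_j .\end{aligned}$$
Finally, $a_{j+1}\le a_j\le U+s_j$ by (5). ∎

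**Lemma 4.** *In a good run, if $\operatorname{err}(g)\le r$, then Refine$(g,r,\tau)$ returns a classifier of error at most $\min(\operatorname{err}(g),\nu_W)+72\tau$.*

*Proof.* Any $h\in W$ with $\operatorname{err}(h)\le\operatorname{err}(g)$ is within $2r$ of $g$. This settles the case of empty $\mathcal A$.

Otherwise fix $A\in\mathcal A$. We claim that some state encountered has $U\le70\tau$. This is clear if some state has $U<0$, so assume none does. The initial state is $s_0$-accurate and has $U\le2s_0$. Suppose stage $j$ starts from an $s_j$-accurate state with $U\le70s_j$. By Lemmas 2 and 3, its three steps leave $U$ at most
$$40s_j,\qquad25s_j,\qquad35s_j=70s_{j+1},$$
and the last state is $s_{j+1}$-accurate. Since $s_K=\tau$, the claim follows.

The initial flip $\phi=0$ reproduces $g$. Hence some flip $\phi$ encountered has error at most $\min(\operatorname{err}(g),\nu_W)+70\tau$.

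The average of its level sets in $\mathcal F$ is $\phi$ rounded down to a multiple of $\tau/r$. Because $2e-1\le e$, this rounding lowers the gain by at most $(\tau/r)\langle e\rangle\le\tau$. So one of these sets has gain at least $G(\phi)-\tau$. Line 4 estimates all gains within $\tau/2$, which costs at most another $\tau$. ∎

**Theorem 5.** *Let $\mathcal D$ be known, let $W$ be finite, and let $0<\epsilon\le\alpha\le2^{-10}$. For every $\eta$, w.p. $\ge1-\delta$, Algorithm 2 returns a classifier $f$, not necessarily in $\mathcal H$, with*
$$\operatorname{err}(f)\le(1+600\alpha)\nu+600\epsilon .$$

*Proof.* Consider a good run. Let $i^*$ be the first index with $\nu_W>r_{i^*}/4$, or $I$ if there is none. Then $r_{i^*}\le4\nu_W+2^{11}\epsilon$.

By Lemma 4 and induction, $\operatorname{err}(g_i)\le r_i$ for all $i\le i^*$, since $\frac14+\frac{72}{512}<\frac12$. For these $i$, Lemma 4 also gives
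$$\operatorname{err}(f_i)\le\min(r_i,\nu_W)+72\tau_i .$$

In line 3, Estimate is always accurate, because $\langle e\mathbf 1_Z\rangle\le\mathcal D(Z)\le b$. So $\operatorname{err}(f)$ never increases. We claim that after round $i\le i^*$,
$$\operatorname{err}(f)\le\operatorname{err}(f_i)+2\tau_i\le1.15\,r_i .$$
This holds for $i=0$. If it holds for $i-1$, then $\rho(f,f_i)\le2.3r_i+1.15r_i\le4r_i$. The comparison is therefore made, and it gives the claim for $i$.

The final error is thus at most
$$\nu_W+74\tau_{i^*}\le\nu_W+148(\alpha r_{i^*}+\epsilon)\le(1+592\alpha)\nu_W+444\epsilon .$$
Substituting $\nu_W\le\nu+2\epsilon$ finishes the proof. ∎

### 2.4 Analysis: Label Complexity

The benchmark enters only through the value of (4).

**Lemma 6.** *If $\langle u\rangle\le r$ and $\alpha r+\epsilon\le\tau\le r$, then the value of (4) is at most $2\Lambda(\alpha,\epsilon)+14r/\tau$.*

*Proof.* Run an optimal sequential learner on the profile $u$. Let $Q(x)$ be its expected number of queries to $x$. Write its output as a flip $\hat\phi:\mathcal X\to[0,1]$ of $g$, and define
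$$p(x)=\mathbb E\big[\hat\phi(x)\,\mathbf 1(\langle\hat\phi\rangle\le9r)\big],\qquad q(x)=\frac32\Big(\frac{Q(x)}{\mathcal D(x)}+\frac{p(x)}{\tau}\Big).$$
Then $\langle q\rangle\le\frac32(\Lambda(\alpha,\epsilon)+9r/\tau)$. It remains to show that $q$ is feasible.

Let $\Delta$ be a threat, witnessed by $A=\{h\ne g\}$. Under the profile $u+\Delta$, both $h$ and $g$ have error at most $3r$. An output $\hat\phi$ that satisfies (1) for this profile has error at most $\operatorname{err}(h)+3\tau$. This has two consequences. The triangle inequality gives $\langle\hat\phi\rangle\le9r$. Also,
$$\beta(u)+2\langle\hat\phi\Delta\rangle\ge G_{u+\Delta}(\hat\phi)\ge G_{u+\Delta}(A)-3\tau\ge\beta(u)+2\tau,$$
so $\langle\hat\phi\Delta\rangle\ge\tau$. Under $u+\Delta$, these two properties hold together w.p. $\ge\frac23$.

Under $u$, they hold together w.p. $\le\langle p\Delta\rangle/\tau$, by Markov's inequality. Couple the two runs so that a common query at $x$ receives different answers with probability $\Delta(x)$. The runs then diverge w.p. $\le\sum_xQ(x)\Delta(x)$. Therefore
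$$\tfrac23\le\sum_xQ(x)\Delta(x)+\langle p\Delta\rangle/\tau=\tfrac23\langle q\Delta\rangle .\qquad∎$$

**Lemma 7.** *Let $n=\Lambda(\alpha,\epsilon)$ and $\tau\ge\alpha r+\epsilon$. For any $g$ and any labels, Refine$(g,r,\tau)$ uses $\mathcal O(K)$ batches, $\mathcal O(rL/\tau^2)$ examples, and in expectation $\mathcal O\big(K^2(n+r^2/\tau^2)L\big)$ labels.*

*Proof.* Each step takes two batches. A step in stage $j$ reads $\mathcal O(\sum_{k\le j+1}rL/s_k^2)=\mathcal O(rL/s_j^2)$ examples, and these amounts sum geometrically.

The thresholds on $q$ that define the $R_k$ double with $k$, and $\mathcal D(u\ge\tau/(2r))\le2r^2/\tau$. Together with Lemma 6, this gives
$$\sum_k\frac{\mathcal D(R_k)}{s_k}\le400(K+1)\langle q\rangle+\frac{4r^2}{\tau^2}=\mathcal O\Big(Kn+\frac{r^2}{\tau^2}\Big).$$
In stage $j$, the set $Z$ is a union of at most three regions $R_j$ from earlier steps. So $\sum_{k\le j}\mathcal D(Z)/s_k\le2\mathcal D(Z)/s_j$ obeys the same bound, as does $\sum_kr^2/s_k^2$. By Lemma 1, each of the $3K$ steps costs $\mathcal O((Kn+r^2/\tau^2)L)$ labels in expectation.

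There are $\mathcal O(K^2)$ states, so the region in line 4 has mass $\mathcal O(K^2r)$. That call also fits within the stated bounds. ∎

**Theorem 8.** *For every class $\mathcal H$ with $W$ finite, every known $\mathcal D$, all $0<\epsilon\le\alpha\le2^{-10}$ and every $\eta$, Algorithm 2 uses*
$$\mathcal O\Big(\log\frac1\epsilon\Big)\ \text{batches},\qquad\mathcal O\Big(\frac{L}{\alpha\epsilon}\Big)\ \text{examples},$$
*and in expectation*
$$\mathcal O\Big(\big(\Lambda(\alpha,\epsilon)+\alpha^{-2}\big)\,L\,\log\frac1\epsilon\,\log^2\frac1\alpha\Big)\ \text{labels}.$$
*All implied constants are absolute.*

*Proof.* Line 1 makes $I=\mathcal O(\log\frac1\epsilon)$ calls with $K=9$. Line 2 makes $I+1$ parallel calls with $r/\tau\le1/\alpha\le1/\epsilon$. Line 3 makes at most $I$ calls to Estimate. Every call to Refine has $\tau\ge\alpha r+\epsilon$, so Lemmas 1 and 7 bound the batches and the labels.

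Line 1 reads $\mathcal O(L/\epsilon)$ examples. Lines 2 and 3 read at most a constant times
$$L\sum_i\frac{r_i}{\tau_i^2}\le L\sum_i\min\Big(\frac1{\alpha^2r_i},\frac{r_i}{\epsilon^2}\Big)=\mathcal O\Big(\frac L{\alpha\epsilon}\Big).\qquad∎$$

Apart from the $\log\frac1\epsilon$ inside $L$, the stream length is the usual passive bound for reaching (1) by empirical risk minimization over $W$.

By the two lower bounds of Section 1, the term $\alpha^{-2}$ can be dropped whenever two hypotheses are at least $\epsilon/\alpha$ apart. In that case the label bound is at most $\Lambda(\alpha,\epsilon)^2$ up to logarithmic factors, with no assumption on the dimension of $\mathcal H$.

## 3 How Many Batches Are Needed?

For noiseless thresholds, $k$ batches need only $\mathcal O(k\epsilon^{-1/k})$ labels. In the worst case, however, each batch buys only a constant factor. The construction is a noise-tolerant form of pointer chasing; compare [Nisan, Wigderson 93] and [Canonne, Gur 17].

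**Theorem 9.** *There is an absolute $c>0$ such that, for all $\alpha,\gamma\in(0,\frac12]$ and integers $k\ge1$, some finite $\mathcal H$ and $\mathcal D$ have the following properties.*

1. *$\log|\mathcal H|=\mathcal O(\log^2\frac1\gamma)$ and $\Lambda(\alpha,0)\le\mathrm{poly}(\frac1\alpha,\log\frac1\gamma)$.*
2. *Suppose a learner queries arbitrary points in $k$ batches, and reaches error at most $\gamma$ w.p. $\ge\frac23$ on every noiseless target in $\mathcal H$. Then on some target its expected number of queries is at least*
$$\frac{c\,\alpha\,4^{-k}}{\gamma\log(1/\gamma)}-1 .$$

*Proof.* Put $B=\lceil16/\alpha\rceil$ and $t=\lceil\log_2(1/\gamma)\rceil$, and choose a prime $P\in[8Bt,16Bt]$. Let $m=k+1$ and $M=\lfloor4^{-k}/(3P\gamma)\rfloor$. If $M=0$, the claim is vacuous for small $c$. Otherwise $m\le t+1$.

Choose $M$ polynomials of degree less than $t$ over $\mathbb F_P$. Call their graphs $C_1,\dots,C_M\subseteq\mathbb F_P^2$ *codewords*. Two codewords share at most a $1/(8B)$ fraction of their points.

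The space has $m$ levels. Each level consists of $M$ *blocks*, which are copies of $\mathbb F_P^2$. Points at level $l$ have mass $\mu_l/P$, where $\mu_l=2\gamma\,4^{m-l}$, so a codeword there has mass $\mu_l$. The total mass is at most $1$. The remainder goes to a dummy point, which all our classifiers label $-1$.

Each sequence $a_1=1$, $a_2,\dots,a_{m+1}\in[M]$ defines a hypothesis. At level $l$, it is positive exactly on the codeword $C_{a_{l+1}}$ of block $a_l$. This gives the bound on $|\mathcal H|$.

*A sequential learner.* Start by visiting block $1$ of level $1$. In a visited block, estimate $\eta$ at every point within $\alpha/8$ and predict the likelier label. Predict $-1$ in unvisited blocks.

Call a codeword of a visited block *heavy* if its estimates average at least $\frac14$. If the current level has $B$ or more heavy codewords, stop. Otherwise visit the blocks of the next level that they name. At most $mB$ blocks are visited, so $\mathrm{poly}(1/\alpha,t)$ queries make all estimates accurate w.p. $\ge\frac23$.

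Assume they are accurate. A prediction in a visited block is suboptimal only where $|\eta-\frac12|\le\alpha/8$. So on visited blocks the learner's error exceeds the Bayes error by at most $\frac23\alpha\nu$.

Let $h$ be a best hypothesis, and let $l$ be maximal such that its first $l$ blocks are visited. On unvisited blocks, the learner differs from $h$ on mass at most $\sum_{l'>l}\mu_{l'}\le\mu_l/3$. If $l=m$, this mass is zero. Otherwise there are two cases.

- The codeword of $h$ at level $l$ is not heavy. Then $\eta$ averages at most $\frac5{16}$ on it. So $h$ exceeds the Bayes error there by at least $\mu_l/3$, which pays for the unvisited blocks.
- The learner stopped at level $l$. Each of $B$ heavy codewords carries $\eta$-mass at least $3\mu_l/16$. After subtracting pairwise overlaps, the level carries $\eta$-mass at least $B\mu_l/8$. Hence $\nu\ge(B/8-1)\mu_l\ge\mu_l/\alpha$, and the unvisited blocks cost at most $\alpha\nu/3$.

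In every case the error is at most $(1+\alpha)\nu$.

*Learners with $k$ batches.* Draw $a_2,\dots,a_{m+1}$ independently and uniformly, and consider a learner with at most $n$ queries. Modify the oracle so that in batch $i$ it answers $-1$ at all levels $l>i$.

In the modified run, the queries of batch $i$ depend only on the coins and $a_1,\dots,a_i$. A query at a level $l>i$ therefore hits block $a_l$ with probability $1/M$. So the real and modified runs differ w.p. $\le n/M$.

The modified output does not depend on $a_{m+1}$. Different values of $a_{m+1}$ give targets more than $2\gamma$ apart. The success probability is thus at most $(n+1)/M$.

A learner with at most $\bar n$ expected queries can be stopped after $6\bar n$ queries and still succeed w.p. $\ge\frac12$. Hence $6\bar n+1\ge M/2$, which gives the stated bound. ∎

Take $\alpha$ fixed and $\gamma=600\epsilon$. On these classes, Algorithm 2 uses $\mathrm{polylog}(1/\epsilon)$ labels. Any learner with the same error guarantee and $k=o(\log\frac1\epsilon)$ batches uses at least $\epsilon^{-1+o(1)}$.

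The construction also shows why (1) must range over all noise levels. Give every level the mass $\mu_l=2\gamma$, and take $k=\lfloor\gamma^{-1/4}\rfloor$ and $M=\lfloor1/(2\gamma Pm)\rfloor$. A learner that is promised noiseless labels follows the pointers with $\tilde{\mathcal O}(\gamma^{-1/4})$ queries, and $\log|\mathcal H|=\tilde{\mathcal O}(\gamma^{-1/4})$. The lower bound argument is unchanged and requires $\tilde\Omega(\gamma^{-3/4})$ labels. Against that competitor, Theorem 8 would fail even with $\lfloor\gamma^{-1/4}\rfloor$ batches.

## 4 The Disagreement Coefficient of Linear Separators

Let $B(g,t)=\{h\in\mathcal H:\rho(h,g)\le t\}$, and let $DIS(V)$ be the set of points where members of $V$ disagree. The disagreement coefficient, for the worst target, is
$$\theta(\epsilon)=\sup_{g\in\mathcal H}\ \sup_{t\ge\epsilon}\frac{\mathcal D(DIS(B(g,t)))}{t}.$$
Earlier lower bounds in terms of $\theta$ concern particular algorithms [Hanneke 14; Gelbhart, El-Yaniv 19] or worst-case distributions [Hanneke, Yang 15]. For linear separators, the idea behind Lemma 6 gives a lower bound for all learners and all distributions without mass on hyperplanes. The geometric part resembles the cap coverings of [Bárány, Larman 88].

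We use two published facts.

- **Relative deviations** [Vapnik, Chervonenkis 74]. Take a class of sets of VC dimension $d$, a probability measure $\pi$, and $m\ge2$. For a sample of size $M=\lceil C_d\,m\log m\rceil$, with positive probability the empirical measure satisfies $\pi(A)\le2\hat\pi(A)+1/m$ and $\hat\pi(A)\le2\pi(A)+1/m$ for all sets $A$ in the class.
- **Shallow facets** [Clarkson, Shor 89]. Take $M$ points in general position in $\mathbb R^p$. There are $\mathcal O_p(M^{\lfloor p/2\rfloor}(k+1)^{\lceil p/2\rceil})$ oriented hyperplanes that pass through $p$ of the points and have at most $k$ of them strictly on the negative side.

**Theorem 10.** *Let $p\ge2$, and let $\mathcal H$ consist of the classifiers $h_w(x)=\operatorname{sign}(w\cdot(x,1))$ on $\mathbb R^p$, for $w\ne0$. Suppose $\mathcal D$ gives every hyperplane mass zero. If $\alpha\le1$, $\epsilon>0$ and $n=\Lambda(\alpha,\epsilon)$, then*
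$$\theta(\epsilon)\le C_p\,(n+1)^{\lfloor p/2\rfloor}\log^p(n+2).$$

*Proof.* Fix $g=h_{w_0}$ and $t\ge\epsilon$. We may assume $9t<1$. For almost every $x$, the point
$$\bar x=\frac{(x,1)}{w_0\cdot(x,1)}$$
is defined and lies in the $p$-dimensional affine space $\{z:w_0\cdot z=1\}$. Up to a null set, $\{h_w\ne g\}$ is the cap $C_w=\{x:w\cdot\bar x<0\}$.

*A region that meets every cap of mass $9t$.* Run an optimal learner on the noiseless labels of $g$, and let $Q$ be its expected query measure. Let $R$ be the positive set in a Hahn decomposition of $Q-\mathcal D/(90t)$. Then $\mathcal D(R)\le90nt$. Moreover, a set of mass at most $9t$ outside $R$ is queried w.p. $\le\frac1{10}$.

Suppose $\mathcal D(C_w)=9t$ and $\mathcal D(C_w\cap R)\le2t$. Let $f$ equal $g$ on $R$ and $h_w$ elsewhere, and use $f$ as the labeling. Then $\nu\le2t$, so the output is within $5t$ of $f$ w.p. $\ge\frac23$. By comparison with the run on $g$, the output is within $t$ of $g$ w.p. $\ge\frac23-\frac1{10}$. These events intersect, so $\rho(f,g)\le6t$. But $\rho(f,g)\ge7t$. Hence every cap of mass $9t$ has more than $2t$ of its mass in $R$.

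Adding multiples of $w_0$ to $w$ shrinks the cap, and its mass changes continuously unless $w$ is parallel to $w_0$. In the parallel case, the cap is empty or the whole space. So every cap of mass at least $9t$ contains one of mass exactly $9t$. It follows that
$$\mathcal D(C_v\cap R)\le2t\quad\Longrightarrow\quad\mathcal D(C_v)<9t. \tag{9}$$
It also follows that $m:=\mathcal D(R)/t$ lies in $(2,90n]$.

*Covering the disagreement region by few caps.* The sets $C_v\setminus C_w$ have VC dimension $\mathcal O(p)$, and they include the caps themselves. Apply the relative deviation bound to them, under $\mathcal D$ conditioned on $R$. We obtain a set $T$ of $M=\mathcal O_p(m\log m)$ points, with $M>p$, that has three properties:

- The points $\bar x$, for $x\in T$, are in general position.
- Every set $C_v\setminus C_w$ that misses $T$ has mass at most $t$ in $R$.
- Every cap with mass at most $2t$ in $R$ contains at most $5M/m$ points of $T$.

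Let $h_w\in B(g,t)$, and consider the cone
$$\{v:\ v\cdot\bar x\ge0\text{ for }x\in T\setminus C_w,\quad v\cdot\bar x\le0\text{ for }x\in T\cap C_w\}.$$
It is pointed and contains $w$, so $w$ is a positive combination of extreme rays. If $h_w(x)\ne g(x)$, then $w\cdot\bar x\le0$, and so $v\cdot\bar x\le0$ for one of these rays $v$.

For each such $v$, the set $C_v\setminus C_w$ misses $T$. Therefore $\mathcal D(C_v\cap R)\le2t$, and (9) gives $\mathcal D(C_v)<9t$. Furthermore, $v$ defines a hyperplane through $p$ of the points $\bar x$, with at most $5M/m=\mathcal O_p(\log m)$ of them on its negative side.

By the shallow facet bound, only $\mathcal O_p(m^{\lfloor p/2\rfloor}\log^pm)$ rays arise over all choices of $w$. Their closed caps each have mass less than $9t$, and they cover $DIS(B(g,t))$ up to the boundary of $g$. Dividing by $t$ proves the theorem. ∎

**Corollary 11.** *In the setting of Theorem 10, fix $p$ and $\alpha\in(0,1]$. Then $\Lambda(\alpha,\epsilon)$ is polylogarithmic in $1/\epsilon$ if and only if $\theta(\epsilon)$ is. For $p\in\{2,3\}$, the two agree up to factors polylogarithmic in $1/\epsilon$.*

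*Proof.* The disagreement-based learner RobustCAL [Hanneke 14, Ch. 5] is given only a label budget and a confidence. For a class of VC dimension $d$, it reaches excess error $\epsilon'$ with constant confidence once the budget is of order
$$\theta(\nu+\epsilon')\Big(\frac{\nu^2}{\epsilon'^2}+\log\frac1{\epsilon'}\Big)\Big(d\log\theta(\nu+\epsilon')+\log\log\frac1{\epsilon'}\Big),$$
where logarithms are taken to be at least $1$. Setting $\epsilon'=\alpha\nu+\epsilon$ gives $\Lambda(\alpha,\epsilon)=\mathcal O_{p,\alpha}(\theta(\epsilon)\log^2\frac1\epsilon)$. Theorem 10 gives the converse, and $\lfloor p/2\rfloor=1$ for $p\in\{2,3\}$. ∎
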